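\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ent}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\bigskip}

\title{\bf Non-orthogonal product quantization for Riemann-Liouville processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider product codebooks built from arbitrary series expansions of a centered Gaussian vector in a Hilbert space, with blocks of length $l$ and nearest neighbour encoding. If the covariance eigenvalues vary regularly with index $-b<-1$, the least asymptotic relative excess over the optimal squared quantization error lies between $(1-1/b)e^{-Cbl}$ and $C(1-1/b)e^{-cbl}$, with absolute constants $c,C>0$. Thus no expansion makes scalar product codebooks asymptotically optimal for the Riemann-Liouville process of index $\rho$, but suitable expansions, depending on the codebook size, make the loss exponentially small as $\rho\to\infty$. For orthogonal expansions the loss stays bounded away from zero in this limit.
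\end{abstract}

\bigskip
\noindent{\em MSC: 60G15, 60E15, 94A34.}

\section{Introduction}

A functional quantizer replaces a stochastic process by one of $n$ prescribed paths. Since the error typically decays like a power of $\log n$, useful codebooks are large, and one assembles them from small pieces. We ask how much accuracy this must cost.

Let $X$ be a centered Gaussian vector in a separable Hilbert space $H$. The $n$th quantization error of $X$ is
\[
e_n(X):=\inf\big\{(\E\dist(X,\alpha)^2)^{1/2}:\ \alpha\subset H,\ 1\le\card\alpha\le n\big\}.
\]
Mapping $X$ to a nearest point of the codebook $\alpha$ is called Voronoi quantization. We write $C_X$ for the covariance operator, $\lambda_1\ge\lambda_2\ge\dots>0$ for its nonzero eigenvalues and $(u_j)$ for corresponding orthonormal eigenvectors, the Karhunen-Lo\`eve basis. As usual, $a_n\sim b_n$ stands for $a_n/b_n\to1$. Our benchmark is the following theorem of Luschgy and Pag\`es.

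\begin{Thm}[\cite{LP04}]
Suppose that $\lambda_j\sim\varphi(j)$, where $\varphi$ is decreasing and regularly varying at infinity with index $-b<-1$. Then
\[
e_n(X)^2\sim\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\log n\;\varphi(\log n)\quad\mbox{as } n\to\infty .
\]
\end{Thm}

In \cite{LP05} this value is attained by quantizing the Karhunen-Lo\`eve coefficients in blocks of length $[(\log n)^\vartheta]$, $0<\vartheta<1$; see also \cite{LPW,LP14}. It is noted there that Karhunen-Lo\`eve blocks of fixed length do not suffice. With blocks of length one, one obtains quantizations $\hat X^n$ such that
\begin{equation}\label{scalar}
\limsup_{n\to\infty}\frac{\E\|X-\hat X^n\|^2}{e_n(X)^2}\le1+\frac{b-1}b\,(4C(1)-1),
\end{equation}
where $C(1):=\sup_k k^2e_k(N(0,1))^2<\infty$ (see \cite[(3.5)]{LPW}).

The last example of \cite{LP05} leaves the orthogonal setting. It concerns the Riemann-Liouville processes
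\[
X^\rho_t:=\int_0^t(t-s)^{\rho-1/2}\,dW_s,\qquad\rho>0,
\]
in $H=L^2([0,1],dt)$. For $\rho>1/2$, fractional integration of the Karhunen-Lo\`eve series of $W$ gives an expansion $X^\rho=\sum_jZ_jf_j$ with independent standard normal $Z_j$ and non-orthogonal $f_j$. The authors observe that their estimate for blocks no longer applies. For $\rho=3/2$ they show that scalar quantization of the $Z_j$ is asymptotically within a factor $(3(12C(1)+1)/4)^{1/2}$ of $e_n(X^{3/2})$.

How far can such a factor be reduced if one may choose the expansion and the quantization levels freely, and then pass to the Voronoi quantization? We show that it can never be reduced to $1$, for any fixed block length $l$. On the other hand, it can be brought exponentially close to $1$ in the product $bl$, and the two estimates agree up to absolute constants in the exponent. For smooth processes, one-dimensional blocks are therefore already almost optimal.

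In coding theory, sums of small codebooks are known as direct sum codebooks \cite{BF}. The closest work concerns sparse regression codes for i.i.d.\ sources. They attain the Gaussian distortion-rate function when the number $M$ of points per summand grows with the dimension \cite{VT}. A successive encoder comes within $O(\log\log M/\log M)$ of it \cite{VST}; see \cite{RV} for a recent extension to other additive codes. These are achievability results in which the summands are not confined to subspaces of fixed dimension. Here the dimension of a summand is fixed and its cardinality is free.

Section 2 contains the main theorem and its application to Riemann-Liouville processes. The lower estimate is proved in Section 3, by a quantitative form of Cram\'er's decomposition theorem in high dimension. The codebooks are constructed in Section 4. In Section 5 we check that both non-orthogonality and joint encoding of the blocks are needed.

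\section{Product codebooks and Riemann-Liouville processes}

An {\em $l$-product codebook} is a Minkowski sum
\[
\alpha=\alpha_1+\dots+\alpha_k
\]
of nonempty finite sets $\alpha_i\subset H$, each contained in a linear subspace of dimension at most $l$. Its {\em size} is $\prod_i\card\alpha_i$. The number $k$ is arbitrary, and the subspaces need not be orthogonal or linearly independent. Set
\[
e_{n,l}(X):=\inf\big\{(\E\dist(X,\alpha)^2)^{1/2}:\ \alpha\mbox{ is an $l$-product codebook of size}\le n\big\}.
\]
Clearly $e_{n,l}(X)$ is nonincreasing in $l$ and at least $e_n(X)$.

If the coefficients of any expansion $\sum_jZ_jf_j$ are quantized in blocks of length $l$, with $n_i$ values for the $i$th block and $\prod n_i\le n$, the resulting paths form an $l$-product codebook of size at most $n$. Conversely, the codebooks constructed below lie in the span of finitely many $u_j$, and every such product codebook comes from an expansion of the law of $X$. Indeed, choose vectors $f_1,\dots,f_{kl}$ whose consecutive blocks span the $k$ subspaces, so short that $C_X-\sum f_j\otimes f_j$ is nonnegative, and append a Karhunen-Lo\`eve series for this remainder.

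\begin{Thm}
There are absolute constants $c,C\in(0,\infty)$ such that, under the assumptions of Theorem 1 and for every $l\in\N$,
\[
1+\frac{b-1}b\,e^{-Cbl}\le\liminf_{n\to\infty}\frac{e_{n,l}(X)^2}{e_n(X)^2}
\le\limsup_{n\to\infty}\frac{e_{n,l}(X)^2}{e_n(X)^2}\le1+C\,\frac{b-1}b\,e^{-cbl}.
\]
\end{Thm}

The proof occupies Sections 3 and 4. We first draw two consequences.

\begin{Cor}
For every $\rho>0$ and $l\in\N$, all limit points of $e_{n,l}(X^\rho)^2/e_n(X^\rho)^2-1$, as $n\to\infty$, lie between
\[
\frac{2\rho}{2\rho+1}\,e^{-C(2\rho+1)l}\qquad\mbox{and}\qquad C\,\frac{2\rho}{2\rho+1}\,e^{-c(2\rho+1)l}.
\]
\end{Cor}

\begin{pf}
By a theorem of Vu and Gorenflo, the eigenvalues of $X^\rho$ satisfy $\lambda_j\sim\Gamma(\rho+1/2)^2(\pi j)^{-(2\rho+1)}$ (see \cite[(2.3)]{LP05}). So Theorem 2 applies with $b=2\rho+1$.
\end{pf}

\begin{Cor}
Under the assumptions of Theorem 1, a sequence of block lengths $(l_n)$ satisfies $e_{n,l_n}(X)\sim e_n(X)$ if and only if $l_n\to\infty$.
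\end{Cor}

\begin{pf}
If $l_n\to\infty$, use monotonicity in $l$ and the upper estimate. Otherwise $l_n$ is constant along a subsequence, and the lower estimate applies.
\end{pf}

\noindent{\bf Remark.} The constants $c$ and $C$ given by the proof are far apart, so the theorem does not provide a useful numerical value for a particular small $\rho$. The codebooks are obtained by a random choice depending on $n$, and we do not give a fast nearest neighbour search for them.

\bigskip
Both halves of the proof use the reverse water-filling parameters. For $0<\theta<\lambda_1$ put
\[
m=m(\theta):=\card\{j:\lambda_j>\theta\},\quad
\cR(\theta):=\frac12\sum_{j\le m}\log\frac{\lambda_j}\theta,\quad
\cD(\theta):=\sum_{j\ge1}\min(\lambda_j,\theta).
\]
For $n\ge2$ define $\theta_n$ by $\cR(\theta_n)=\log n$. Under the assumptions of Theorem 1, standard properties of regular variation \cite{BGT} give, as $\theta\to0$,
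\begin{equation}\label{rv}
\theta\sim\varphi(m),\qquad\cR(\theta)\sim\frac{bm}2,\qquad\sum_{j>m}\lambda_j\sim\frac{m\theta}{b-1},\qquad
\frac{\lambda_{[tm]}}\theta\to t^{-b}\quad(t>0).
\end{equation}
Theorem 1 can thus be written as
\begin{equation}\label{en}
e_n(X)^2\sim\cD(\theta_n)\sim\frac b{b-1}\,m(\theta_n)\,\theta_n .
\end{equation}
We denote by $\gamma_d$ the standard normal law on $\R^d$, by $\Phi$ the distribution function of $\gamma_1$, and by $\Ent(P|Q)=\int\log(dP/dQ)\,dP$ the relative entropy. Recall that $\Ent$ does not increase when the same map is applied to both measures. Inequalities between symmetric matrices refer to their quadratic forms. A {\em list} of points may contain repetitions.

\section{The lower estimate}

The first step is a form of Shannon's converse. If a codebook is nearly optimal, then a uniformly chosen codeword plus Gaussian noise has nearly the law of $X$.

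\begin{Lem}
Let $n\ge2$, $\theta=\theta_n$ and $m=m(\theta)$. Let $Y$ be uniform on a list $\alpha$ of at most $n$ points of $H$, let $\zeta$ be independent of $Y$ with law $\gamma_m$, and put
\[
U:=\big(\lambda_j^{-1/2}(\langle Y,u_j\rangle+\sqrt\theta\,\zeta_j)\big)_{j\le m}.
\]
Then $\E\dist(X,\alpha)^2\ge\cD(\theta)+2\theta\,\Ent(\gamma_m|\P_U)$.
\end{Lem}

\begin{pf}
Let $\hat X$ be a Voronoi quantization by $\alpha$, $\delta_j:=\E\langle X-\hat X,u_j\rangle^2$ and $\tau_j:=\min(\lambda_j,\theta)$. For $t>m$ set
\[
J:=\{1,\dots,m\}\cup\{j:m<j\le t,\ \delta_j<\lambda_j\}.
\]
Let $P$ be the law of $(\langle X,u_j\rangle)_{j\in J}$, and let $Q$ be the law of $(\langle Y,u_j\rangle)_{j\in J}$ convolved with $\bigotimes_{j\in J}N(0,\tau_j)$. The density of $Q$ is a mixture with weights at least $1/n$. Keeping only the term belonging to $\hat X$, we get
\begin{equation}\label{converse}
\Ent(P|Q)\le\log n-\frac12\sum_{j\in J}\log\frac{\lambda_j}{\tau_j}+\sum_{j\in J}\frac{\delta_j-\tau_j}{2\tau_j}.
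\end{equation}
The first two terms cancel. For $j\in J$, either $\tau_j=\theta$, or $\tau_j\le\theta$ and $\delta_j<\tau_j$. For the other $j\le t$ we have $\delta_j\ge\tau_j$. Hence $2\theta\Ent(P|Q)\le\sum_{j\le t}(\delta_j-\tau_j)$. Since $\Ent(\gamma_m|\P_U)\le\Ent(P|Q)$, it remains to let $t\to\infty$.
\end{pf}

For a product codebook, $Y$ is a sum of independent vectors with finitely many values. By Cram\'er's theorem $U$ cannot then be standard normal. We need a bound on the discrepancy which is proportional to the dimension and makes no assumption on the positions of the points.

\begin{Pro}
There is an absolute constant $C_1$ with the following property. Let $d,l\in\N$, $\beta\ge1$, $y_0\in\R^d$ and
\[
U=y_0+Y_1+\dots+Y_k+N
\]
with independent summands in $\R^d$. Suppose that $N$ is centered Gaussian with covariance $T\le\frac12I$, that $Y_i$ is uniform on a list of $n_i$ points in a subspace of dimension at most $l$, and that
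\[
\max_i\log n_i\le\beta l,\qquad\sum_i\log n_i\le\beta d .
\]
Then $\Ent(\gamma_d|\P_U)\ge e^{-C_1\beta l}\,d$.
\end{Pro}

We begin on the line. The truncation in the next proof is the one used in Sapogov's stability theorem for Cram\'er's decomposition (see \cite{LO}). The equal weights are what give the logarithmic dependence on $p$.

\begin{Lem}
Let $V$ be centered and uniform on a list $v_1,\dots,v_p$ of reals, let $V'$ be independent of $V$, and let $G$ be a standard normal variable on the same probability space. If $L\ge5$, $L^2\ge\log p$ and $\E(V+V'-G)^2\le e^{-2L^2}$, then
\[
\E V^2\le4800\,\frac{\log p}{L^2}.
\]
\end{Lem}

\begin{pf}
Put $U=V+V'$ and $a=\max_s|v_s|$. The event $\Omega_1:=\{|G|\le2L,\ |U-G|\le1\}$ satisfies $\P(\Omega_1^c)\le2e^{-2L^2}$. By independence,
\[
\P(|v_s+V'|>2L+1)\le2pe^{-2L^2}<1/2\qquad\mbox{for every } s.
\]
So any two of the $v_s$ differ by at most $4L+2$. As $V$ is centered, $a\le4L+2$. Therefore $\Omega_0:=\{|V'|\le6L+3\}$ contains $\Omega_1$, and $|U|\le11L$ on $\Omega_0$.

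Let $z$ be complex with $|z|\le r:=L/10$. We estimate $e^{zU}-e^{zG}$ on $\Omega_1$, then $e^{zU}$ on $\Omega_0\setminus\Omega_1$, and $e^{zG}$ on $\Omega_1^c$ by the Cauchy-Schwarz inequality. This gives
\begin{align*}
\big|\E(e^{zU}{\bf1}_{\Omega_0})-e^{z^2/2}\big|
&\le re^{3Lr-L^2}+2e^{11Lr-2L^2}+\sqrt2\,e^{r^2-L^2}\\
&\le(L/10+4)e^{-0.7L^2}<e^{-L^2/200}\le|e^{z^2/2}|.
\end{align*}
Since $\E(e^{zU}{\bf1}_{\Omega_0})=\E e^{zV}\,\E(e^{zV'}{\bf1}_{\Omega_0})$, the function $\E e^{zV}$ has no zero in this disc. Its logarithm is a power series $f(z)=\sum_{j\ge2}f_jz^j$ with $f_2=\E V^2/2$ and ${\rm Re}f\le ar$. Carath\'eodory's coefficient inequality yields $|f_j|\le2ar^{1-j}$. Consequently
\[
\E V^2\le4a/r\qquad\mbox{and}\qquad|f(\pm r/4)|\le ar/6 .
\]
A value of modulus $a$ has probability at least $1/p$, so one of the numbers $f(\pm r/4)$ is at least $ar/4-\log p$. Thus $ar\le12\log p$, and $\E V^2\le48r^{-2}\log p$.
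\end{pf}

To pass to high dimension we use two transportation inequalities. If $\nu$ is a product probability on a product of $k$ finite sets, every probability $\nu'$ on that space can be coupled with $\nu$ so that the expected number of differing coordinates is at most $(k\Ent(\nu'|\nu)/2)^{1/2}$ (Marton \cite{Mar}). Every probability $\nu'$ on $\R^d$ can be coupled with $\gamma_d$ so that the expected squared distance is at most $2\Ent(\nu'|\gamma_d)$ (Talagrand \cite{Tal}).

\bigskip
\begin{pf}[Proof of Proposition 1]
Changing $y_0$, we may assume that the $Y_i$ are centered and that $n_i\ge2$. Then $k\le2\beta d$. Write $\Ent(\gamma_d|\P_U)=\eps d$; we may assume $\eps\le1$. Let $\Sigma_i$ be the covariance of $Y_i$ and put
\[
\Sigma:=\sum_i\Sigma_i,\qquad B:=(I+\Sigma)^{-1/2},\qquad M:=e^{\beta l},\qquad\eta:=30M\sqrt{\beta\eps}.
\]

{\em Step 1: a coupling.} Write $U=\Psi(S,\zeta):=y_0+\sum_iy_i(S_i)+T^{1/2}\zeta$, where the law $\pi$ of $(S,\zeta)$ is the product of the uniform laws on the sets $\{1,\dots,n_i\}$ and of $\gamma_d$. Let $\pi'$ have density $(d\gamma_d/d\P_U)\circ\Psi$ with respect to $\pi$. Then $\Psi$ maps $\pi'$ to $\gamma_d$, and $\Ent(\pi'|\pi)=\eps d$. By the chain rule, both the relative entropy of the first marginal of $\pi'$ and the mean relative entropy of its conditional laws on $\R^d$ are at most $\eps d$.

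Couple the first marginals by Marton's inequality, obtaining $(S,S')$. Given $(S,S')$, couple $\gamma_d$ with $\pi'(\cdot\,|S')$ by Talagrand's inequality, obtaining $(\zeta,\zeta')$. Then $(S,\zeta)$ has law $\pi$, the vector $G:=\Psi(S',\zeta')$ has law $\gamma_d$, and
\[
\E\card\{i:S_i\ne S_i'\}\le\sqrt{\beta\eps}\,d,\qquad\E|\zeta-\zeta'|^2\le2\eps d .
\]
The matrix with columns $By_i(s)$, for all $i$ and $s$, has squared norm at most $M\|B\Sigma B\|\le M$. Hence
\[
\Big|B\sum_i\big(y_i(S_i)-y_i(S_i')\big)\Big|^2\le2M\card\{i:S_i\ne S_i'\},
\]
and therefore
\begin{equation}\label{coupling}
\E|B(U-G)|^2\le4M\sqrt{\beta\eps}\,d+2\eps d\le\eta d/5 .
\end{equation}

{\em Step 2: removing the directions of large variance.} Assume for now that $\eta\le1/64$. If $v$ is a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2>4$, comparison of standard deviations shows that
\[
\E\langle v,B(U-G)\rangle^2\ge\frac{(\sigma-1)^2}{1+\sigma^2}\ge\frac15 .
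\]
By (\ref{coupling}) there are at most $\eta d$ such eigenvalues. The orthogonal projection $\Pi$ onto the remaining eigenspaces satisfies
\begin{equation}\label{proj}
\tr\Pi\ge(1-\eta)d,\qquad\Pi\Sigma\Pi\le4\Pi,\qquad\E|\Pi(U-G)|^2\le\eta d .
\end{equation}
Comparing the total variances of $\Pi U$ and $\Pi G$, we find
\[
\tr(\Pi\Sigma\Pi)+d/2\ge\big(\sqrt{1-\eta}-\sqrt\eta\big)^2d\ge(1-2\sqrt\eta)d\ge3d/4 .
\]

{\em Step 3: one direction for each summand.} Let $\sigma_i^2$ be the largest eigenvalue of $\Pi\Sigma_i\Pi$, let $v_i$ be a corresponding unit eigenvector in the range of $\Pi$, and put $w_i:=\E\langle v_i,U-G\rangle^2$. The rank of $\Pi\Sigma_i\Pi$ is at most $l$, and $\sum_i\sigma_i^2v_iv_i^\top\le\Pi\Sigma\Pi$. So Step 2 gives
\begin{equation}\label{sums}
\sum_i\sigma_i^2\ge\frac d{4l},\qquad\sum_i\sigma_i^2w_i\le4\eta d .
\end{equation}
Take $L^2=38400\beta l$. If $w_i\le e^{-2L^2}$, then Lemma 2 applies to $V=\langle v_i,Y_i\rangle$, $V'=\langle v_i,U-Y_i\rangle$ and $\langle v_i,G\rangle$. It gives $\sigma_i^2\le(8\beta l)^{-1}\log n_i$. These indices contribute at most $d/(8l)$ to $\sum\sigma_i^2$, and the others contribute at most $4\eta de^{2L^2}$. Thus (\ref{sums}) implies
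\[
\eta\ge\frac{e^{-2L^2}}{32\,l}.
\]
This also holds when $\eta>1/64$. By the definition of $\eta$, we conclude that $\eps\ge(960\,l)^{-2}\beta^{-1}e^{-2\beta l-4L^2}\ge e^{-C_1\beta l}$.
\end{pf}

\begin{pf}[Proof of the lower estimate in Theorem 2]
Let $\theta=\theta_n$ and $m=m(\theta)$. By (\ref{rv}), for large $n$ we have $m\ge8$, $\log n\le bm$ and $\lambda_j\ge2\theta$ for all $j\le m/2$. Let $\alpha=\sum\alpha_i$ be an $l$-product codebook of size at most $n$, and put $n_i=\card\alpha_i$. Apply Lemma 1 to the sum $Y$ of independent uniform points of the $\alpha_i$, and keep the first $[m/2]$ coordinates of $U$. In these coordinates the Gaussian noise has covariance at most $\frac12I$.

At most $m/(8l)$ indices satisfy $\log n_i>8bl$. The corresponding summands of $U$ span at most $m/8$ dimensions. Project onto the orthogonal complement of this span in $\R^{[m/2]}$, which has dimension $d\ge m/4$. The projected vector satisfies the assumptions of Proposition 1 with $\beta=8b$. Hence
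\[
e_{n,l}(X)^2\ge\cD(\theta)+\tfrac12\,e^{-8C_1bl}\,m\theta ,
\]
and (\ref{en}) gives the assertion for any $C\ge8C_1+1$.
\end{pf}

\section{Nearly optimal product codebooks}

Fix $l\in\N$, $b\ge1$ and $\Lambda<\infty$. Until the final proof of this section, $\xi$ is a centered Gaussian vector in $\R^d$ with covariance $\diag(\mu_1,\dots,\mu_d)$, where
\begin{equation}\label{mu}
1\le\mu_j\le\Lambda\ \mbox{ for all } j,\qquad\card\{j:\mu_j\ge e^b\}\ge d/5 .
\end{equation}
Put $R:=\frac12\sum_j\log\mu_j$, so that $R\ge bd/10$. ``For large $d$'' means for $d$ beyond a bound depending only on $l$, $b$ and $\Lambda$. All numbered constants are absolute.

\begin{Pro}
There are constants $c_2,C_2>0$ such that the following holds with $\eps:=C_2e^{-c_2bl}$ and $\eta:=9\sqrt\eps$. If $\eps\le1/800$ and (\ref{mu}) holds, then for large $d$ there is an $l$-product codebook $\alpha\subset\R^d$ of size at most $e^{R+\eta d}$ with
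\[
\E\dist(\xi,\alpha)^2\le e^\eta d .
\]
\end{Pro}

The proof has three parts. We choose a redundant expansion, put random levels on its blocks so as to serve a set of probability at least $e^{-\eps d}$, and enlarge that set by adding two-point summands.

\begin{Lem}
There is a constant $c_1\in(0,1]$ such that, under (\ref{mu}) and for large $d$, there are $d\times l$ matrices $A_1,\dots,A_k$ with
\[
I+\sum_iA_iA_i^\top=\diag(\mu_j),\qquad k\le d/c_1,\qquad R/k\ge c_1bl,
\]
for which $F(S):=\frac12\log\det(I+\sum_{i\in S}A_iA_i^\top)$ satisfies
\begin{equation}\label{slack}
F(S)\ge\frac{|S|}kR+c_1bl\min(|S|,k-|S|)-d^{3/4}\qquad\mbox{for all } S\subset\{1,\dots,k\}.
\end{equation}
\end{Lem}

\begin{pf}
We use concentration of Haar measure on $SO(K)$, $K\ge3$: a function which is $L$-Lipschitz for the Hilbert-Schmidt norm deviates from its mean by more than $t$ with probability at most $2\exp(-c_0Kt^2/L^2)$ (see \cite[Chapter 5]{Mec}).

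Let $K_0\ge1$ be a constant to be fixed, $k:=2\lceil K_0d/l\rceil$ and $K:=kl$. For large $d$ we have $2K_0d\le K\le3K_0d$. Split the first $d$ rows of a Haar distributed element of $SO(K)$ into $d\times l$ blocks $O_1,\dots,O_k$. Set $B:=\diag(\sqrt{\mu_j-1})$ and $A_i:=BO_i$. Then $\sum A_iA_i^\top=B^2$.

The mean of $F(S)$ depends only on $|S|$; call it $f(|S|)$. We have $f(0)=0$ and $f(k)=R$. For $i\notin S$, the increment
\[
F(S\cup\{i\})-F(S)=\frac12\log\det\Big(I+A_i^\top\Big(I+\sum_{h\in S}A_hA_h^\top\Big)^{-1}A_i\Big)
\]
decreases as $S$ grows. Hence $f$ is concave.

Next, $F(S)$ is the sum of $\frac12\log(1+s^2)$ over the at most $d$ singular values $s$ of the matrix $(A_i)_{i\in S}$. It is therefore $\sqrt{d\Lambda}$-Lipschitz on $SO(K)$. Outside an event of probability at most $2^{k+1}\exp(-c_0K\sqrt d/\Lambda)$, which tends to zero,
\begin{equation}\label{conc}
|F(S)-f(|S|)|\le d^{3/4}\qquad\mbox{for all } S.
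\end{equation}

It remains to bound $f(k/2)$. Let $S_0=\{1,\dots,k/2\}$ and $P=\sum_{i\in S_0}O_iO_i^\top$. For a unit vector $v$, the function $\langle Pv,v\rangle$ is $2$-Lipschitz with mean $1/2$. A union bound over a $1/4$-net of the unit sphere with at most $9^d$ points shows that $\|P-\frac12I\|\le1/400$ with probability at least $1/2$, provided $K_0$ is a large enough absolute constant. On this event $I+BPB\ge\frac{199}{200}(I+\frac12B^2)$, and so
\[
F(S_0)-\frac R2\ge\frac12\sum_j\log\frac{1+\mu_j}{2\sqrt{\mu_j}}-\frac d{300}
\ge\frac d{10}\log\cosh\frac b2-\frac d{300}\ge\frac{bd}{150}.
\]
Here we used (\ref{mu}) and $\log\cosh(b/2)\ge b\log\cosh(1/2)\ge b/10$. Choose a realization satisfying this inequality and (\ref{conc}). For large $d$ it follows that $f(k/2)\ge R/2+bd/200$. By concavity,
\[
f(p)\ge\frac pkR+\frac{bd}{100k}\min(p,k-p),\qquad0\le p\le k .
\]
Since $d/k\ge l/(3K_0)$, all the assertions hold with $c_1=1/(300K_0)$.
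\end{pf}

The next lemma is a soft covering estimate. The comparison of rate and information for every subset of summands comes from resolvability for multiple access channels \cite{Ste}, and the use of Jensen's inequality follows \cite{HK}. Here the number of summands grows with $d$, and (\ref{slack}) is what allows us to sum over all $2^k$ subsets.

\begin{Lem}
There are constants $c_2,C_2>0$ such that, with $\eps=C_2e^{-c_2bl}$, under (\ref{mu}) and for large $d$, some $l$-product codebook $\alpha$ of size at most $e^{R+\eps d}$ satisfies
\[
\P(\dist(\xi,\alpha)^2\le d)\ge e^{-\eps d}.
\]
\end{Lem}

\begin{pf}
Take the matrices of Lemma 3 and $M:=\lceil e^{R/k}\rceil$. Let $Z_i(t)$, $i\le k$, $t\le M$, be independent with law $\gamma_l$, and put $\alpha_i:=\{A_iZ_i(t):t\le M\}$. The logarithm of the size of $\alpha=\sum\alpha_i$ is at most
\begin{equation}\label{size}
k\log M\le R+ke^{-R/k}\le R+c_1^{-1}e^{-c_1bl}d .
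\end{equation}
Let $\phi$ be the density of $\gamma_d$, $p$ that of $\xi$, and
\[
q(x):=M^{-k}\sum_{t_1,\dots,t_k}\phi\Big(x-\sum_iA_iZ_i(t_i)\Big).
\]
For the entropy computation, realize $\xi$ as $\sum A_iZ_i+N$, where $Z_i:=Z_i(1)$ and $N$ is an independent vector with law $\gamma_d$. By symmetry, $\E\Ent(q|p)=\E\log(q(\xi)/p(\xi))$.

Condition on $Z_1,\dots,Z_k,N$, and group the terms of $q(\xi)$ according to $S=\{i:t_i=1\}$. There are at most $M^{k-|S|}$ terms for a given $S$. The conditional mean of each is $p(\xi|Z_S)$, the conditional density of $\xi$ given $Z_S=(Z_i)_{i\in S}$, evaluated at $\xi$. By Jensen's inequality,
\begin{equation}\label{jensen}
\E\Ent(q|p)\le\E\log\sum_Sw(S),\qquad w(S):=e^{-|S|R/k}\,\frac{p(\xi|Z_S)}{p(\xi)}.
\end{equation}
The conditional covariance of $\xi$ given $Z_S$ is $I+\sum_{i\notin S}A_iA_i^\top$, whence
\[
\E\log w(S)=-g(S),\qquad g(S):=F(S^c)-|S^c|R/k .
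\]
For $w^*:=w(\{1,\dots,k\})$ we have $\log w^*=\frac12\sum_j(\xi_j^2/\mu_j-N_j^2)$. So $\E\log w^*=0$ and $\E|\log w^*|\le\sqrt{2d}$.

Using the letter $p$ for the densities of all these jointly Gaussian vectors, Bayes' formula gives
\[
\frac{p(\xi|Z_S)}{p(\xi)}=\frac{p(Z_S|\xi)}{p(Z_S)},\qquad
\frac{p(\xi|Z_S)}{p(\xi|Z_1,\dots,Z_k)}=\frac{p(Z_{S^c})}{p(Z_{S^c}|\xi,Z_S)}.
\]
Hence each of $\log w(S)$ and $\log(w(S)/w^*)$ has the form $-g(S)+\frac12(\chi-\chi')$. Here $\chi,\chi'$ are possibly dependent chi-square variables with $\nu$ degrees of freedom, where $\nu=l|S|$ in the first case and $\nu=l|S^c|$ in the second. For $s:=c_1/4$, the Cauchy-Schwarz inequality gives
\[
\E e^{s(\chi-\chi')/2}\le(1-4s^2)^{-\nu/4}\le e^{2s^2\nu}.
\]
Put $\tilde w(S):=w(S)$ if $|S|\le k/2$, and $\tilde w(S):=w(S)/w^*$ otherwise. By (\ref{slack}) and $b\ge1$,
\[
\E\tilde w(S)^s\le\exp\big(sd^{3/4}-2s^2bl\min(|S|,|S^c|)\big).
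\]
The sum of these bounds over $S$ is at most $2\exp(sd^{3/4})(1+e^{-2s^2bl})^k$. Moreover $\sum w(S)\le\max(1,w^*)(\sum\tilde w(S)^s)^{1/s}$. So (\ref{jensen}) and a second application of Jensen's inequality yield
\begin{equation}\label{soft}
\E\Ent(q|p)\le\sqrt{2d}+d^{3/4}+s^{-1}\big(\log2+c_1^{-1}e^{-2s^2bl}d\big).
\end{equation}

Fix a codebook for which $\Ent(q|p)$ obeys this bound, and let $E:=\{x:\dist(x,\alpha)^2\le d\}$. For large $d$ we have $\int_Eq\ge\P(|N|^2\le d)\ge1/3$. Restricting both laws to the partition $\{E,E^c\}$ gives
\[
\Ent(q|p)\ge\frac13\log\frac1{\int_Ep}-\log2 .
\]
Together with (\ref{size}) and (\ref{soft}), this proves the lemma with $c_2=2s^2$ and a suitable $C_2$.
\end{pf}

One could now enlarge $E$ by taking a Euclidean neighbourhood. This would multiply the error term by a power of $\max\mu_j\ge e^b$ and destroy the dependence on $b$. Instead we repeatedly replace $E$ by a union of two translates, a device known from Rogers' lattice coverings \cite{Rog} and related to Banaszczyk's operation on convex bodies \cite{Ban}. Its effect does not depend on the covariance.

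We use Borell's theorem \cite{Bor}. It states that if $G_+,G_-$ are jointly Gaussian with laws $\gamma_d$ and cross-covariance $\varrho I$, $0\le\varrho\le1$, then half-spaces maximize $\P(G_+\in E,\ G_-\in E)$ among Borel sets of given measure.

\begin{Lem}
Let $d\ge100$, $\kappa:=\sqrt{1+1/d}$ and $-\sqrt d/20\le a\le0$. If a Borel set $E$ satisfies $\P(\xi\in E)\ge\Phi(a)$, then there is $z\in\R^d$ with
\[
\P\big(\xi\in\kappa E+\{-z,z\}\big)\ge\Phi\Big(a+\frac1{5\sqrt d}\Big).
\]
\end{Lem}

\begin{pf}
After a linear change of variables, $\xi$ has law $\gamma_d$. Passing to a subset, we may assume $\gamma_d(E)=\Phi(a)$. Let $u=d^{-1/2}$ and let $\zeta$ be an independent copy of $\xi$. The vectors $G_\pm:=(\xi\pm u\zeta)/\kappa$ have law $\gamma_d$ and cross-covariance $\frac{d-1}{d+1}I$. By Borell's theorem, the probability that at least one of them lies in $E$ is no smaller than for the half-space $\{x_1\le a\}$. That is,
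\[
\P\big(\xi\in\kappa E+\{-u\zeta,u\zeta\}\big)\ge\E\,\Phi(\kappa a+u|\zeta_1|).
\]
Since $\P(|\zeta_1|\ge1)>0.3$, the right side is at least $\Phi(\kappa a)+0.3\,(\Phi(\kappa a+u)-\Phi(\kappa a))$. On $[\kappa a,\kappa a+u]$ the normal density varies by a factor of at most $\exp(u(\kappa|a|+u))<1.1$. So the last expression is at least $\Phi(\kappa a+u/4)$. Finally $\kappa a\ge a-u/40$, and some value $z$ of $u\zeta$ has the required property.
\end{pf}

\begin{pf}[Proof of Proposition 2]
Take the codebook $\alpha$ of Lemma 4 and $E=\{x:\dist(x,\alpha)^2\le d\}$. Then $\P(\xi\in E)\ge\Phi(-\sqrt{2\eps d})$, and $\sqrt{2\eps d}\le\sqrt d/20$. Apply Lemma 5 successively $r:=\lceil5\sqrt{2\eps}\,d\rceil$ times; for large $d$ we have $r\le8\sqrt\eps\,d$. We obtain vectors $z_1,\dots,z_r$ such that $\xi$ lies in $\kappa^rE+\sum_i\{-z_i,z_i\}$ with probability at least $1/2$. The set
\[
\alpha':=\kappa^r\alpha+\{-z_1,z_1\}+\dots+\{-z_r,z_r\}
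\]
is an $l$-product codebook of size at most $2^re^{R+\eps d}\le e^{R+\eta d}$. The variable $\dist(\xi,\alpha')$ has a median at most $\kappa^r\sqrt d\le e^{4\sqrt\eps}\sqrt d$, and it is a $\sqrt\Lambda$-Lipschitz function of a standard normal vector. By Gaussian concentration,
\[
\E\dist(\xi,\alpha')^2\le\big(e^{4\sqrt\eps}\sqrt d+\sqrt\Lambda\big)^2\le e^\eta d
\]
for large $d$.
\end{pf}

\begin{pf}[Proof of the upper estimate in Theorem 2]
Let $\eps,\eta$ be as in Proposition 2 and $\omega:=(b-1)/b$. It suffices to bound the upper limit by $1+C_3\omega\sqrt\eps$. If $\eps>1/800$, this follows from (\ref{scalar}). So let $\eps\le1/800$; then $\eta<1$.

Put $C_4:=\log(2\sqrt{C(1)})$ and $\delta:=\min(1/8,\eta/C_4)$. Define $\theta$ by
\[
\cR(\theta)=\frac{\log n}{1+5\eta/b}
\]
and let $m=m(\theta)$. For $j\le\delta m$, quantize $\langle X,u_j\rangle$ optimally with $n_j=\lceil(C(1)\lambda_j/\theta)^{1/2}\rceil$ points. The squared error is at most $\theta$, and $\log n_j\le\frac12\log(\lambda_j/\theta)+C_4$.

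Next consider $\mu_j=\lambda_j/\theta$ for $\delta m<j\le m$. By (\ref{rv}), for large $n$ these numbers are at most $\Lambda:=2\delta^{-b}$, and those with $j\le m/3$ are at least $e^b$. Since $1/3-1/8>1/5$, condition (\ref{mu}) holds. For these coordinates use the codebook of Proposition 2, multiplied by $\sqrt\theta$. Replace the coordinates $j>m$ by zero.

The sum of all these codebooks is an $l$-product codebook. The logarithm of its size is at most
\[
\cR(\theta)+2\eta m\sim(1+4\eta/b)\,\cR(\theta),
\]
which is less than $\log n$ for large $n$. Its squared error is at most
\[
e^\eta m\theta+\sum_{j>m}\lambda_j\sim\big(1+\omega(e^\eta-1)\big)\frac b{b-1}\,m\varphi(m).
\]
Now $m\sim m(\theta_n)/(1+5\eta/b)$, and $x\varphi(x)$ varies regularly with index $1-b$. By (\ref{en}),
\[
\limsup_{n\to\infty}\frac{e_{n,l}(X)^2}{e_n(X)^2}\le\big(1+\omega(e^\eta-1)\big)\Big(1+\frac{5\eta}b\Big)^{b-1}
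\le e^{7\omega\eta}\le1+C_3\omega\sqrt\eps .
\]
\end{pf}

\section{Separate blocks}

The preceding codebooks have non-orthogonal summands, and the nearest point is sought for all blocks together. Neither feature can be dropped. Call $\hat X$ a {\em separate} quantization with parameters $(n,l)$ in either of the following cases.

\begin{itemize}
\item[(i)] $\hat X$ takes its values in an $l$-product codebook of size at most $n$ whose summands span mutually orthogonal subspaces.
\item[(ii)] $X=\sum_{i\ge1}X_i$ with centered Gaussian $X_i$ of rank at most $l$, and $\hat X=\sum_i\hat X_i$. The pairs $(X_i,\hat X_i)$ are independent, all but finitely many $\hat X_i$ vanish, and $\hat X_i$ takes $n_i$ values with $\prod n_i\le n$.
\end{itemize}

Case (ii) contains the block quantizations of \cite{LP05}, including the non-orthogonal example. The next estimate is a version of the familiar penalty for finite block length. It is included for comparison, and we do not optimize its dependence on $l$.

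\begin{Pro}
There is an absolute constant $c_3>0$ such that, under the assumptions of Theorem 1, separate quantizations $\hat X^n$ with parameters $(n,l)$ satisfy
\[
\liminf_{n\to\infty}\frac{\E\|X-\hat X^n\|^2}{e_n(X)^2}\ge1+\frac{b-1}b\,\frac{c_3}l .
\]
\end{Pro}

\begin{pf}
Let $\theta=\theta_n$ and $g(x):=\min(x,\theta)+\theta\log^+(x/\theta)$. Consider first one centered Gaussian vector $\xi$ with at most $l$ nonzero eigenvalues $\mu_1\ge\mu_2\ge\dots$, in its own support, and an optimal codebook $y(1),\dots,y(p)$. Let $P$ be the joint law of the nearest index and $\xi$. Let $Q$ be the law of $(S,y(S)+N)$, where $S$ is uniform and $N$ is independent, centered and Gaussian with covariance $\diag(\min(\mu_j,\theta))$.

Optimal codewords are the means of their cells, so the squared error in coordinate $j$ is at most $\mu_j$. The computation in (\ref{converse}) therefore gives
\[
e_p(\xi)^2+2\theta\log p\ge\sum_jg(\mu_j)+2\theta\Ent(P|Q).
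\]
Suppose that $\mu_1\ge2\theta$. At each point $dP/dQ$ equals $0$ or $e^h$. Given $S$ and the other coordinates of $N$, the function $h$ is a quadratic polynomial in $N_1/\sqrt\theta$ with leading coefficient $\frac12(1-\theta/\mu_1)\ge\frac14$. Such a polynomial has modulus at most $1/32$ only on a set of length at most $1$. Hence $Q(|h|>1/32)\ge1/2$. Integrating $x\log x-x+1$ at $x=dP/dQ$, we get $\Ent(P|Q)\ge c_4$ for an absolute constant $c_4>0$.

Fix a smooth nondecreasing function $\psi$ which is $0$ on $[0,2]$ and $1$ on $[3,\infty)$. If $0<c_5\le2c_4$ is small enough, then $\tilde g(x):=g(x)+c_5l^{-1}\theta\,\psi(x/\theta)$ is concave, because $g$ is concave and $g''\le-1/(9\theta)$ on $[2\theta,3\theta]$. Whatever the value of $\mu_1$, we have shown that
\begin{equation}\label{block}
e_p(\xi)^2+2\theta\log p\ge\sum_j\tilde g(\mu_j).
\end{equation}

In case (ii), variances add, so $\E\|X-\hat X\|^2\ge\sum_ie_{n_i}(X_i)^2$. Also $C_X=\sum_iT_i$ with $T_i=C_{X_i}$. In case (i), complete the subspaces by lines, with $n_i=1$, to an orthogonal decomposition of $H$ with projections $\Pi_i$. The same inequality holds with $X_i=\Pi_iX$. The operators $T_i=C_X^{1/2}\Pi_iC_X^{1/2}$ sum to $C_X$ and have the same nonzero eigenvalues as the $C_{X_i}$.

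Diagonalizing the $T_i$, write $C_X=\sum_rf_r\otimes f_r$, where $\|f_r\|^2$ runs through their nonzero eigenvalues. The numbers $t_{rj}:=\langle f_r,u_j\rangle^2/\lambda_j$ satisfy $\sum_rt_{rj}=1$. They also satisfy $\sum_jt_{rj}\le1$, since $f_r\otimes f_r\le C_X$. As $\|f_r\|^2=\sum_jt_{rj}\lambda_j$ and $\tilde g(0)=0$, concavity gives $\sum_r\tilde g(\|f_r\|^2)\ge\sum_j\tilde g(\lambda_j)$. Summing (\ref{block}) over the blocks and using $\sum_jg(\lambda_j)=\cD(\theta)+2\theta\log n$, we obtain
\[
\E\|X-\hat X\|^2\ge\cD(\theta)+\frac{c_5\theta}l\card\{j:\lambda_j\ge3\theta\}.
\]
For large $n$ the last cardinality is at least $m(\theta)/3$, by (\ref{rv}). Now apply (\ref{en}).
\end{pf}

For Riemann-Liouville processes with $\rho\ge1/2$, separate scalar quantization thus has an asymptotic relative loss of at least $c_3/2$, while the best scalar product codebooks have a loss which decays exponentially in $\rho$. We do not know whether $e_{n,1}(X^\rho)/e_n(X^\rho)$ converges as $n\to\infty$, nor the exact exponential rate of this decay.

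\end{document}
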